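# The Probability That a Weighted Bernoulli Sum Exceeds Its Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a sum of independent Bernoulli variables with parameter $0<p<1$ and arbitrary positive weights, and let the largest weight occur $m$ times. We prove that $X$ strictly exceeds its expectation with probability at least $\min\{\frac14,\,1-(1-p)^m\}$. Hence Doerr's bound of $\frac14$ for $\mathrm{Bin}(m,p)$ with $p\ge\ln(\frac43)/m$ remains true when any number of lighter trials is added. For $p\ge\frac14$ it holds for all positive weights. Both terms of the minimum are best possible.

## 1 Introduction

Let $B_1,\dots,B_n$ be independent Bernoulli variables with parameter $0<p<1$. Let $w_1\ge\dots\ge w_n>0$ and $X=\sum_i w_iB_i$. We ask how small $\Pr[X>E[X]]$ can be. For equal weights, Doerr strengthened a result of Greenberg and Mohri [7] as follows.

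**Theorem 1 (Doerr [2]).** *If $X\sim\mathrm{Bin}(n,p)$ and $\ln(\frac43)/n\le p<1$, then $\Pr[X>E[X]]\ge\frac14$.*

Neither constant can be improved, see Pinelis [12]. What can be improved is the class of distributions. Ai, Karagiannis, Kuželka and Pelekis [1] extended the bound to integer-valued variables with log-concave tails, under a condition on two point probabilities near the mean. Weighted sums have no such structure in general. The strongest general results known for them are the following.

**Theorem 2.** *For all positive weights,*

(a) *(Wen and Lv [13]) $\Pr[X>E[X]]\ge p(1-p)$;*

(b) *(Liu [8]) $\Pr[X>E[X]]\ge p$ if $p<\frac13$.*

Part (a) also allows negative weights. Part (b) has a computer-assisted proof and settles a conjecture of Milojević and Sudakov [9], after partial results in [3, 13].

Theorem 2 gives the constant $\frac14$ only for $\frac14\le p<\frac13$ and $p=\frac12$. This constant is also known for certain rational $p$ [4] and on a short interval around $0.486$ [8, Theorem 4.4]. For $p\ge e/4$ it follows easily from Feige's inequality (Theorem 3 below). For small $p$, both bounds of Theorem 2 tend to zero, so they do not contain Theorem 1.

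We prove in Theorem 8 that $w_1=\dots=w_m$ implies
$$\Pr[X>E[X]]\ \ge\ \min\{\tfrac14,\ 1-(1-p)^m\}.\tag{1}$$
Theorem 1 follows by taking $m=n$. For $m=1$, we obtain the constant $\frac14$ on the whole interval $\frac14\le p<1$. For $p<\frac14$ and $m\ge2$, the bound (1) is strictly larger than both bounds of Theorem 2. It is the exact minimum whenever $(1-p)^m\ge\frac34$.

The proof separates a few large weights from the others and estimates the remaining sum by moment inequalities. This general plan is also used in [8, 13]. In particular, Wen and Lv compare the conditional success probability of two large weights with a linear function. Here the number of large weights is chosen adaptively and is unbounded as $p\to0$. Feige's inequality, used for $p\ge\frac34$, is the only external result we need. The numerical estimates can be checked with a pocket calculator.

## 2 Preliminaries

Throughout, $q=1-p$, $r=p/q$ and $\lambda_0=\ln\frac43=0.28768\ldots$. We write $z_\pm=\max\{\pm z,0\}$ and $E[Y;\mathcal A]=E[Y\mathbf 1_{\mathcal A}]$.

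**Theorem 3 (Feige's inequality; [5, Theorem 1.1], see also [10]).** *If $S$ is a finite sum of independent non-negative random variables, each with expectation at most $1$, then $\Pr[S<E[S]+1]\ge1/e$.*

A *centered sum with step bound $b$* is a non-empty finite sum $Z=\sum_i a_i(B_i-p)$ with $0<qa_i\le b$. We denote its variance by $\sigma^2$. With $Y_i=Z-a_iB_i$, conditioning on $B_i$ gives, for all functions $g$ and $h$,
$$E[Zg(Z)]=pq\sum_i a_i\,E[g(Y_i+a_i)-g(Y_i)],$$
$$\sigma^2E[h(Z)]=pq\sum_i a_i^2\,E[qh(Y_i)+ph(Y_i+a_i)].$$
Consequently, if
$$g(z+a)-g(z)\le a\,\big(qh(z)+ph(z+a)\big)\tag{2}$$
for all real $z$ and all $a\in\{a_i\}$, then $E[Zg(Z)]\le\sigma^2E[h(Z)]$. The same holds with both inequalities reversed.

These identities underlie the zero-bias transformation [6]. In the next lemma, part (a) is a form of the exchange inequality of [13]. Part (c) is a generalized moment comparison of the kind studied in [11].

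**Lemma 4.** *Let $Z$ be a centered sum with step bound $b$, and let $x\in\mathbb R$.*

(a) *We have $E[Z(Z-x-b);Z>x]\le\sigma^2\Pr[Z>x]$ and $E[Z(Z-x-b);Z\le x]\ge\sigma^2\Pr[Z\le x]$.*

(b) *Let $x\ge-b$, and let $u>0$ solve $u(u-x-b)=\sigma^2$. Then $E[Z;Z>x]\le u\Pr[Z>x]$ and $E[Z^2;Z>x]\le u^2\Pr[Z>x]$.*

(c) *If $p\le\frac12$, then $E[(-Z-x)_+^2]\le E[(Z-x)_+^2]$. In particular, $E[Z_-^2]\le\sigma^2/2\le E[Z_+^2]$.*

*Proof.* (a) Take $h(z)=\mathbf 1_{z>x}$ and $g(z)=(z-x-b)h(z)$. Then (2) is an equality unless $z\le x<z+a$. In that case its left side is at most $a-b\le pa$. The second inequality follows from the first, because $E[Z(Z-x-b)]=\sigma^2$.

(b) Assume $\Pr[Z>x]>0$ and let $\bar u=E[Z\mid Z>x]$. By (a),
$$\bar u^2\le E[Z^2\mid Z>x]\le\sigma^2+(x+b)\bar u.$$
This gives $\bar u\le u$ and then the second claim.

(c) We change the signs of the summands one at a time. It thus suffices to show, for $\xi=B_1-p$ and all $x$, that $E[(\xi-x)_+^2]-E[(-\xi-x)_+^2]\ge0$. This difference is even in $x$, since $z_+^2+z_-^2=z^2$ and $E[\xi]=0$. For $x\ge0$ it equals $pq\big(q(1-x/q)_+^2-p(1-x/p)_+^2\big)\ge0$. ∎

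For a centered sum with step bound $1$ and a number $y>0$, we use the notation
$$u=1+\sqrt{1+\sigma^2},\qquad L=\Pr[Z\le-y],\qquad \eta=\Pr[0<Z\le1],\qquad \pi=\Pr[Z>1],$$
$$D=E[-Z;Z\le-y],\qquad M=E[Z;0<Z\le1],\qquad U=E[Z;Z>1].$$

**Lemma 5.** *Let $p\le\frac12$, and let $Z$ have step bound $1$.*

(a) *We have $U\le u\pi$ and $\sigma^2/2\le\eta+u^2\pi$. Also,*
$$yL\le D\le\min\Big\{M+U,\ \frac\sigma2,\ \frac{\sigma^2}{2y}\Big\},\qquad \sigma^2L\le\frac{\sigma^2}2+(1-y)D.$$

(b) *If $0\le c\le1\le y\le2c+1$, then $(y-c)^2L\le(1-c)^2\eta+(1-c+\sqrt{1+y})^2\pi$.*

(c) *If $p\le\frac14$, $0<d<1$ and $\gamma=(d^2+\frac19)/(2d)$, then*
$$(\sigma^2-\gamma)M\le\tfrac{1-d}{d}\,\sigma^2(\eta-M)+(1+\gamma)U.$$

*Proof.* (a) The first two claims follow from Lemma 4(b) with $x=1$ and Lemma 4(c). Next, $D\le E[Z_-]=M+U=\frac12E|Z|\le\sigma/2$ and $yD\le E[Z_-^2]\le\sigma^2/2$. The last claim follows from Lemma 4(a) with $x=-y$ and Lemma 4(c).

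(b) We may assume $y>c$. Let $V=E[(-Z-c)_+^2]$. By Lemma 4(a) and (b),
$$E[(Z-c)^2;Z>1]\le\big(\sigma^2+2(1-c)u+c^2\big)\pi=(u-c)^2\pi.$$
So Lemma 4(c) gives $V\le(1-c)^2\eta+(u-c)^2\pi$. If $\sigma^2\le y$, the claim follows from $(y-c)^2L\le V$.

Now let $\sigma^2>y$. The ratio
$$\frac{z(z-y+1)+c^2}{(z-c)^2}=1+\frac{(2c+1-y)z}{(z-c)^2}$$
is non-increasing for $z\ge y$. Hence Lemma 4(a) with $x=-y$ gives
$$(y-c)^2L\le\frac{y+c^2}{\sigma^2+c^2}\,V.$$
Finally, $\frac{(u-c)^2}{\sigma^2+c^2}=1+\frac{2(1-c)}{u-2+c^2/u}$ is non-increasing in $\sigma^2$, so it is at most its value at $\sigma^2=y$.

(c) Let $x=1-d$ and $I=(x,1]$. Take
$$h(z)=(z-x)\mathbf 1_{z\in I},\qquad g(z)=\tfrac12\min\{(z-x)_+,d\}^2+\tfrac1{18}\mathbf 1_{z>x}+d\,\mathbf 1_{z>1}.$$
We verify the reverse of (2), using $qa\le1$ and $pa\le\frac13$.

- If $z,z+a\in I$, the left side is $\frac a2(h(z)+h(z+a))$. This suffices because $p\le q$.
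- If only $z+a\in I$, put $\xi=z+a-x$. The right side is at most $\xi/3\le\xi^2/2+\frac1{18}$.
- If only $z\in I$, the right side is at most $d$ and the left side is at least $d$.
- Otherwise the right side is zero, and $g$ is non-decreasing.

Therefore $\sigma^2E[h(Z)]\le E[Zg(Z)]\le d\gamma(M+U)+dU$. On $(0,1]$ we have $dz\le(1-d)(1-z)+h(z)$, so $dM\le(1-d)(\eta-M)+E[h(Z)]$. These two inequalities give the claim. ∎

We also need some facts about binomial distributions with expectation at most one. For $k\ge2$, $N\sim\mathrm{Bin}(k,p)$ and $\lambda=kp$, put
$$f_k(p)=(1-\lambda)\Pr[N=0]+\lambda\Pr[N\le1]=q^k+k^2p^2q^{k-1}.$$

**Lemma 6.**

(a) *The function $f_k$ decreases on $[0,\frac1{k+1}]$. If $k\ge3$ and $0<s\le0.52$, then $f_k(s/k)\le e^{-s}(1+s^2)$.*

(b) *If $k\ge3$ and $\lambda\le1$, then $\Pr[N\ge2]\ge\frac14-\frac38(1-\lambda)$.*

(c) *Let $p\le\frac12$, and let $k\ge2$ be minimal with $q^k\le\frac9{16}$. Then there is a $\beta\in[\frac{1+2p}4,\frac1{3-2p}]$ such that*
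$$\Pr[N\ge1]\ge\tfrac14+\beta\lambda\qquad\text{and}\qquad\Pr[N\ge2]\ge\tfrac14-\beta(1-\lambda).$$

*Proof.* (a) We have $f_k'(p)=-kq^{k-2}(1-kp)(1-(k+1)p)$. With $\rho=s/k\le0.174$,
$$f_k(\rho)=(1-\rho)^k\Big(1+\frac{s^2}{1-\rho}\Big)\le e^{-s}(1+s^2)\exp\Big(s\rho\Big(\frac{s}{(1+s^2)(1-\rho)}-\frac12\Big)\Big).$$
The last exponent is negative.

(b) For $j\ge2$, define $p_j$ by $(1-p_j)^j=\frac9{16}$. The quantity $j^2p_j^2/(1-p_j)=(2j\sinh(\lambda_0/j))^2$ decreases in $j$ and equals $\frac13$ for $j=2$. Thus
$$j^2p_j^2\le\tfrac13(1-p_j)\qquad\text{and}\qquad f_j(p_j)\le\tfrac34.\tag{3}$$
Let $j=k-1$. The function $p\mapsto\Pr[N\le1]$ has derivative $-kjpq^{j-1}$, so it is concave on $[0,1/j]$. Its tangent at $p_j$ gives
$$\Pr[N\le1]\le f_j(p_j)+\beta_j(1-\lambda),\qquad \beta_j=jp_j(1-p_j)^{j-1}=\tfrac9{16}\,j\,(e^{2\lambda_0/j}-1).\tag{4}$$
Since $\beta_j\le\beta_2=\frac38$, the claim follows.

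(c) Note that $(1+2p)(3-2p)\le4$. If $k=2$, then $\frac14\le p\le\frac12$, and we take $\beta=\frac{1+2p}4$. The first inequality becomes $(4p-1)(1-2p)\ge0$, and the second is an equality.

Let $k\ge3$. Then $p_k\le p<\frac14$ and $(k-1)p<2\lambda_0$, which gives $(k+1)p<1$. Put
$$\beta'=\frac{\Pr[N\le1]-3/4}{1-\lambda},\qquad\beta=\max\Big\{\beta',\frac{1+2p}4\Big\}.$$
The second inequality holds by definition.

We next show $\beta'\le1/(3-2p)$. By (3) and (4), $\beta'\le\beta_j$ with $j=k-1$. We have $1/\beta_j\ge3-\frac1k$. This is an equality for $j=2$. For $j\ge3$, the estimate $\frac1{e^x-1}\ge\frac1x-\frac12$ gives
$$\frac1{\beta_j}\ge\frac8{9\lambda_0}-\frac8{9j}\ge3+\frac1{12}-\frac1j\ge3-\frac1k.$$
Also $p\ge\frac1{2k}$, since $(1-\frac1{2k})^k\ge\frac9{16}$. Hence $1/\beta_j\ge3-2p$.

It remains to show $\beta\lambda\le\frac34-q^k$. For $\beta'$, this is equivalent to $f_k(p)\le\frac34$, which follows from (a) and (3). For the other term, consider $\frac34-q^k-\frac14kp(1+2p)$ as a function of $p$. Its derivative $k(q^{k-1}-\frac14-p)$ is positive on $[p_k,p_{k-1})$. Its value at $p_k$ is non-negative, because (3) and $p_k\le\frac14$ give
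$$kp_k(1+2p_k)\le(1+2p_k)\sqrt{(1-p_k)/3}\le\tfrac34.\qquad∎$$

## 3 Proofs of Our Results

We normalize $w_1=1$ and write $W=X-E[X]$. This is a centered sum with step bound $q$. Our first bound tends to $\frac12$ as the variance grows.

**Lemma 7.** *If $p\le\frac12$, then*
$$\Pr[X>E[X]]\ge\frac12-\frac1{1+\sqrt{1+4\operatorname{Var}[X]/q^2}}.$$
*In particular, this probability is at least $\frac14$ when $\operatorname{Var}[X]\ge2q^2$.*

*Proof.* Let $u>0$ solve $u(u-q)=\operatorname{Var}[X]$. By Lemma 4(b) and (c),
$$\tfrac12u(u-q)\le E[W_+^2]\le u^2\Pr[W>0].$$
So $\Pr[W>0]\ge\frac12-\frac q{2u}$, which is the claim. ∎

The main work is therefore in the case of small variance.

**Theorem 8.** *Let $0<p<1$ and $w_1=\dots=w_m\ge w_{m+1}\ge\dots\ge w_n>0$, where $1\le m\le n$. Let $X=\sum_iw_iB_i$ with independent Bernoulli variables $B_i$ of parameter $p$. Then*
$$\Pr[X>E[X]]\ge\theta:=\min\{\tfrac14,\ 1-(1-p)^m\}.$$

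*Proof.* The case $n=1$ is trivial, so let $n\ge2$.

**Case 1: $p>\frac12$.** Let $Z=\sum_{i\ge2}w_i(B_i-p)$, with variance $\sigma^2$. Then $\Pr[W>0]\ge p\Pr[Z>-q]$. Theorem 3, applied to the variables $w_i(1-B_i)/q$, gives $\Pr[Z>-q]\ge1/e$. This settles $p\ge\frac34$.

Let $\frac12<p<\frac34$. Lemma 4(b) with $b=q$ and $x=-q$ gives
$$q\Pr[Z\le-q]\le E[Z;Z>-q]\le\sigma\Pr[Z>-q].$$
Thus $\Pr[W>0]\ge pq/(q+\sigma)$. As $q(4p-1)\ge\frac12$, this is at least $\frac14$ when $\sigma\le\frac12$.

Otherwise $\operatorname{Var}[W]\ge\frac14+pq\ge\frac14+\frac q2$, so $\operatorname{Var}[W]=R(R+q)$ for some $R\ge\frac12$. Put $F=\Pr[W>0]$, $G=E[W_+]=E[W_-]$ and $c=E[W_-^2]/G$. Lemma 4(b) and (a), applied to $W$ with $x=0$, give
$$\operatorname{Var}[W]\,F\ge RG,\qquad \operatorname{Var}[W]\,(1-F)\le(c+q)G.\tag{5}$$

To bound $c$, take $g(z)=-z_-^2+(p-q)z_-$ and $h(z)=2z_-$. With $s=z_-$ and $s'=(z+a)_-$, condition (2) reads
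$$(s-s')(s+s')-(p-q)(s-s')\le a(s+s')-a(p-q)(s-s').$$
It holds because $0\le s-s'\le a\le1$. Hence $E[W_-^3]\le2\operatorname{Var}[W]G+(p-q)cG$. By Cauchy–Schwarz, $c^2G\le E[W_-^3]$, and so
$$c(c-p+q)\le2R(R+q).$$
At $c=3R-q$, the left side minus the right side equals $7R^2-(3+2q)R+pq$. For $R\ge\frac12$ this is at least $\frac14-q^2\ge0$. The left side increases for $c\ge3R-q$, so $c+q\le3R$. Now (5) gives $1-F\le3F$, as required.

**Splitting the sum.** From now on $p\le\frac12$. By Lemma 7 we may assume
$$\operatorname{Var}[X]<2q^2.\tag{6}$$
Let $m_0$ be minimal with $q^{m_0}\le\frac34$. We may assume $m\le m_0$, since lowering $m$ to $m_0$ does not change $\theta$. Let $K\ge2$ be minimal with $q^K\le\frac9{16}$. Then $m_0\le K\le2m_0$.

Let $k\le\min\{K,n\}$ be maximal with $w_k>p(w_1+\dots+w_k)$. As $mp<\lambda_0+p<1$, we have $k\ge m$. Define
$$H=\sum_{i\le k}w_iB_i,\qquad N=\sum_{i\le k}B_i,\qquad t=E[H],\qquad\lambda=kp,\qquad\psi(v)=\Pr[H>v]-\theta.$$
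Then $t\le\lambda$, and $t<w_i\le1$ for all $i\le k$. The function $\psi$ is non-increasing and is constant on $[0,t]$. Moreover,
$$\psi(v)\ge\begin{cases}\frac34&\text{for }v<0,\\ \frac34-q^k&\text{for }v\le t,\\ 0&\text{for }v<1,\\ -\frac14&\text{for all }v.\end{cases}\tag{7}$$
With $Z_0=\sum_{i>k}w_i(B_i-p)$, we have to show that
$$\Psi:=E[\psi(t-Z_0)]\ge0.$$
This is clear if $k=n$, so let $k<n$.

**Case 2: $k=K$.** Take $\beta$ from Lemma 6(c). We claim that
$$\psi(v)\ge\beta(t-v)\qquad\text{for all }v\ge0.\tag{8}$$
For $v<1$ and for $v>1+t$, this follows from (7), $\beta\lambda\le\frac34-q^k$ and $\beta\ge\frac14$.

Let $1\le v\le1+t$ and $\mathcal B=\{N\ge2,\ H\le v\}$. On $\mathcal B$ we have $B_1=\dots=B_m=0$. Put $j=m_0-1$, so that $q^j>\frac34$. The part of $\mathcal B$ on which one of $B_1,\dots,B_j$ equals $1$ has probability at most $(q^m-q^j)_+\le\frac14-\theta$.

On the rest of $\mathcal B$, there are indices $j<i<i'\le k$ with $B_i=B_{i'}=1$ and
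$$(1-w_i)+(1-w_{i'})+(v-1)\ge1.$$
The left side is non-negative for every pair. Summing over all pairs, we see that the rest of $\mathcal B$ has probability at most
$$q^j(k-j-1)p\,(\lambda-t+v-1).$$
Here $k-j-1\le j+1$, and
$$q^j(j+1)p\le q(1-q^j)+pq^j\le\tfrac{1+2p}4\le\beta.$$
Therefore, by Lemma 6(c),
$$\psi(v)=\Pr[N\ge2]-\Pr[\mathcal B]-\theta\ge-\beta(1-\lambda)-\beta(\lambda-t+v-1)=\beta(t-v).$$
This proves (8).

Let $u>0$ solve $u(u-t-q)=\operatorname{Var}[Z_0]$. We show that $u\le u_*:=\frac34(3-2p)$. By (6) and $w_i^2\ge2w_i-1$, we have $\operatorname{Var}[Z_0]<2q^2-q(2t-\lambda)$. If $u>u_*$, then $u>2q$, and hence
$$(u_*-\lambda)(u_*-q)<(u-\lambda)(u-q)<2q^2+(2q-u)(\lambda-t)\le2q^2.$$
This is impossible. For $k=2$,
$$(u_*-\lambda)(u_*-q)-2q^2=\tfrac1{16}(1-2p)(13+2p)\ge0.$$
For $k\ge3$ we have $p<\frac14$ and $\lambda<0.58+p$, so the same difference is at least $0.0875+0.04p-0.75p^2>0$.

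Thus $\beta u\le\frac34$. By (7), (8) and Lemma 4(b),
$$\Psi\ge\beta E[Z_0;Z_0\le t]+\tfrac34\Pr[Z_0>t]\ge\beta E[Z_0]=0.$$

**Notation for $k<K$.** In all remaining cases $k<K$. The maximality of $k$ gives $qw_{k+1}\le t$. So $Z=Z_0/t$ has step bound $1$. We use the notation of Lemma 5 for $Z$, with $y=(1-t)/t$. By (7),
$$\Psi\ge(\tfrac34-q^k)\,\eta+\tfrac34\pi-\tfrac14L,\tag{9}$$
and the same holds without the first term.

**Case 3: $k<K$ and $t\le\frac13$.** Here $y\ge2$. Lemma 5(b) with $c=1$ and threshold $2$ gives $L\le\Pr[Z\le-2]\le3\pi$. Hence $\Psi\ge0$.

**Case 4: $k<K$, $t>\frac13$ and $p\ge\frac14$.** Here $k=1$, $t=p$ and $y=q/p=1+\delta$ with $0\le\delta<1$. By (6), $\sigma^2<2y^2-y$. Lemma 5(a) gives
$$L\le\frac{\sigma^2/2}{\sigma^2+y(y-1)}\le\frac{1+2\delta}{2(1+3\delta)}.$$
Lemma 5(b) with $c=1$ gives $y\pi\ge\delta^2L/2$. Hence
$$L-y\pi\le\frac{(1+2\delta)(1-\delta^2/2)}{2(1+3\delta)}\le\frac12-\frac\delta4,$$
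where the last step is equivalent to $\delta(\frac12-\delta+\delta^2)\ge0$. Since $p=1/(2+\delta)$, we obtain $\Pr[W>0]=p(1-L+y\pi)\ge\frac14$.

**Case 5: $k<K$, $t>\frac13$ and $p<\frac14$.** Now $q^k>\frac9{16}$, so $t\le\lambda<2\lambda_0<0.576$. Put
$$A=\prod_{i\le k}(1-pw_i),\qquad\alpha=\tfrac34-A,\qquad\alpha_t=\tfrac34-e^{-t}.$$
Then $0<\alpha_t\le\alpha\le\frac34-q^k<\frac3{16}$.

*Step 1: two easy ranges.* Suppose that $t\le\frac4{11}$, that is, $\frac74\le y<2$. Lemma 5(b) with $c=\frac12$ gives
$$\frac L4\le\frac{t^2}{4(2-3t)^2}\,\eta+\frac34\pi,$$
because $(\frac12+\sqrt{1+y})^2\le3(y-\frac12)^2$ for $y\ge\frac74$. The coefficient of $\eta$ is convex in $t$, and $\alpha_t$ is concave. At the endpoints we have $\frac1{36}<\alpha_{1/3}$ and $\frac1{25}<\alpha_{4/11}$. So the coefficient is at most $\alpha_t$, and (9) gives $\Psi\ge0$.

Next suppose that $t>\frac4{11}$ and $\sigma^2\ge5$. By Lemma 5(a),
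$$\alpha\eta+\tfrac34\pi\ge\min\Big\{\frac{\alpha\sigma^2}2,\ \frac38\Big(1-\frac2u\Big)\Big\}\ge\min\{2.5\alpha,\ 0.157\}.$$
If $y\ge1$, then $\alpha>0.054$ and $L\le\frac12$. If $y<1$, then $\alpha>0.14$, $y>0.736$ and $L\le\frac12+\frac{1-y}{2\sigma}<0.56$. In both situations (9) gives $\Psi\ge0$.

From now on $t>\frac4{11}$ and $\sigma^2<5$. In particular, $\frac3{4u}>0.217$.

*Step 2: the function $\psi$ on $[1,\infty)$.* Put $Q=q^m$ and
$$\ell_1=\tfrac14-\Pr[N\ge2],$$
$$\ell=\theta-\Pr[N\ge2,\ B_1+\dots+B_m\ge1]=mrq^k-(\tfrac34-Q)_+.$$
All weights in $H$ exceed $t$. Hence $\psi(v)\ge-\ell_1$ for $v\le2t$, and $\psi(v)\ge-\ell$ for $v\le1+t$. Together with $\psi\ge-\frac14$, this gives
$$\psi(t-tz)\ge\mu z\quad\text{for }z\le-y,\qquad\text{where }\ \mu=\begin{cases}\max\{\ell/y,\ t/4\}&\text{if }t\le\frac12,\\ \max\{\ell_1/y,\ \ell,\ t/4\}&\text{if }t>\frac12.\end{cases}\tag{10}$$
We claim that
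$$\ell\le A/3\qquad\text{and}\qquad\ell+A\le(1+\lambda_0)e^{-t}.\tag{11}$$
Put $x=mp\le t$, and note that $q^k\le A\le Qe^{x-t}\le Q$.

First let $Q\le\frac34$, so that $m\ge2$. Then
$$Q(\tfrac23+mr)\le\frac{2/3+mr}{(1+mr/2)^2}\le\frac34.$$
Thus $(mr-\frac13)_+A\le\frac34-Q$, which gives the first claim. For the second, $x\ge2p$ implies
$$\ln\frac{2+mr}{2+x}\le\frac{xr}{2+x}\le\frac{xp}{2(1-p^2)}\le x\Big(\frac p2+\frac{p^2}3\Big)\le-\ln(Qe^x).$$
Therefore
$$e^t(\ell+A)\le(2+mr)Qe^x-\tfrac34e^x\le2+x-\tfrac34e^x\le1+\lambda_0.$$

Now let $Q>\frac34$. Then $mr\le1/Q-1<\frac13$, which gives the first claim. Also $e^t(\ell+A)\le(1+mr)Qe^x$. The logarithmic derivative of this expression in $p$ is $\frac mq\big(\frac1{q+mp}-p\big)>0$. We may thus increase $p$ until $Q=\frac34$. For $m\ge2$, the resulting value is at most $1+\lambda_0$ by the preceding computation. For $m=1$, it is $e^{1/4}<1+\lambda_0$. This proves (11).

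From (11) we obtain
$$\ell\le\tfrac14(\ell+A)\le0.322\,e^{-t}\qquad\text{and}\qquad\ell\le\lambda_0e^{-t}+(\alpha-\alpha_t).\tag{12}$$

*Step 3: numerical bounds.* We show that in each row of Table 1,
$$\alpha\ge\underline\alpha,\qquad\mu\le\bar\mu,\qquad\mu-\alpha\le\Delta,\qquad 2y(1-t)\,\alpha/\mu\ge s.\tag{13}$$

| $t$ | $\underline\alpha$ | $\bar\mu$ | $\Delta$ | $s$ | $d$ | $\Gamma_1(s)$ | $\Gamma_2(s)$ | $\Gamma_2(5)$ |
|---|---|---|---|---|---|---|---|---|
| $(4/11,\,0.44]$ | 0.0548 | 0.1630 | 0.0595 | 1 | 2/3 | 0.063 | 0.060 | 0.176 |
| $(0.44,\,0.5]$ | 0.1059 | 0.1954 | 0.0397 | 0.82 | 1/2 | 0.059 | 0.041 | 0.075 |
| $(0.5,\,0.52]$ | 0.1434 | 0.1954 | 0.0311 | 0.72 | 1/2 | 0.071 | 0.034 | 0.075 |
| $(0.52,\,0.576)$ | 0.1554 | 0.2031 | 0.0156 | 0.56 | 1/2 | 0.055 | 0.019 | 0.048 |

*Table 1: Constants for Case 5. The last four columns are used in Step 5. The last three are rounded down.*

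The bound on $\alpha$ follows by evaluating $\alpha_t$ at the left endpoint.

Let $t\le\frac12$. Since $y\ge1$ and $t/4\le\lambda_0e^{-t}/y$, (12) gives
$$\mu\le0.322\,e^{-t}/y,\qquad\mu-\alpha\le\Delta_t:=\lambda_0e^{-t}/y-\alpha_t.$$
The first bound increases in $t$. The second decreases, because
$$e^t\frac{d\Delta_t}{dt}=\lambda_0\frac{1-t+t^2}{(1-t)^2}-1\le3\lambda_0-1<0.$$
Evaluating at the endpoints gives $\bar\mu$ and $\Delta$, and shows $\Delta_t>0$. From $\alpha/\mu\ge\alpha_t/(\alpha_t+\Delta_t)$ we get
$$2y(1-t)\frac\alpha\mu\ge\frac{2(1-t)^3}{\lambda_0t^2}\,(e^{t-\lambda_0}-1).$$
The right side is log-concave on $[\frac4{11},\frac12]$. Indeed, the second derivative of $\ln(e^{t-\lambda_0}-1)$ is below $-22$ there, while that of $-2\ln t$ is below $16$. Its values at $\frac4{11}$, $0.44$ and $\frac12$ exceed $1.06$, $1.03$ and $0.82$. This proves the first two rows.

Let $t>\frac12$. Then $k\ge3$ and $t/4\le\underline\alpha$. By (12), $\ell\le0.1954$ and $\ell-\alpha\le(1+\lambda_0)e^{-t}-\frac34\le\Delta$.

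To treat $\ell_1$, note that $A\le(1-t/k)^k$ and that $N$ stochastically dominates $\mathrm{Bin}(k,t/k)$. Hence
$$(1-t)(\ell_1/y-\alpha)=t\Pr[N\le1]+(1-t)A-\tfrac34\le f_k(t/k)-\tfrac34.$$
By Lemma 6(a), applied at the left endpoint, this is below $0.0082$ in the third row and below $0.0053$ in the fourth. Thus $\ell_1/y-\alpha\le\Delta$ in both rows.

In the third row, Lemma 6(b) gives $\ell_1/y\le\frac38t\le0.195$, so $\mu\le\bar\mu$. In the fourth row, $\mu\le\frac3{16}+\Delta=\bar\mu$. Finally,
$$2y(1-t)\frac\alpha\mu\ge\frac{2(1-t)^2}t\cdot\frac{\underline\alpha}{\underline\alpha+\Delta}\ge s,$$
by evaluation at the right endpoint. This proves (13).

Every row also satisfies $\Delta\le\underline\alpha\,y$. Hence $\mu\le\alpha(1+y)=\alpha/t$.

*Step 4: the function $\psi$ on $[0,1)$.* Since $\min\{H,1\}\ge1-\prod_{i\le k}(1-w_iB_i)$, we have $\int_0^1\psi(v)\,dv\ge\alpha$. On $[0,1)$, the function $\psi$ is a non-negative, non-increasing, right-continuous step function, and it is constant on $[0,t]$. It therefore dominates a convex combination of functions $\alpha\xi\,\mathbf 1_{v<1/\xi}$ with $1\le\xi<1/t$.

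Such a function equals $\alpha\xi$ for $v\le t$. For $t<v<1$ it is at least $\alpha\xi(1-v\xi)$. Both expressions are concave in $\xi$. Writing $\xi$ as a convex combination of $1/t$ and $1$, we find a $\kappa\in[0,1]$ with
$$\psi(t-tz)\ge\kappa\,\frac\alpha t\,z+(1-\kappa)\varphi(z)\qquad\text{for }-y<z\le1.$$
Here $\varphi(z)=\alpha$ on $[0,1]$ and $\varphi(z)=\alpha t(z+y)$ on $(-y,0)$.

We have $E[Z;-y<Z\le1]=D-U$. With (7) and (10), this gives $\Psi\ge\kappa\Psi_1+(1-\kappa)\Psi_2$, where
$$\Psi_1=\tfrac\alpha t(D-U)+\tfrac34\pi-\mu D,\qquad\Psi_2=E[\varphi(Z);-y<Z\le1]+\tfrac34\pi-\mu D.$$

*Step 5: conclusion.* By Lemma 5(a), $\frac34\pi\ge\frac3{4u}U\ge\mu U$. If $U\ge D$, then (7) and (10) already give $\Psi\ge\frac34\pi-\mu D\ge0$. If $U<D$, then $\Psi_1\ge(\frac\alpha t-\mu)(D-U)\ge0$. It remains to show $\Psi_2\ge0$.

First let $\sigma^2\le s$. We have $\varphi(z)\ge\alpha t(z+y)$ on $(-y,1]$, and $\alpha t(u+y)\le\alpha u\le\frac34$. By Lemma 5(a) and (13),
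$$\Psi_2\ge\alpha t\,E[(Z+y)_+]-\mu D\ge\alpha(1-t)-\frac{\mu\sigma^2}{2y}\ge0.$$

Now let $s<\sigma^2<5$. Using $\varphi\ge0$ and $D\le M+U$, we obtain
$$\Psi_2\ge\underline\alpha\,(\eta-M)+\Big(\frac3{4u}-\bar\mu\Big)U-\Delta M.$$
Apply Lemma 5(c) with the $d$ of Table 1. Then $\gamma=\frac5{12}$ for $d=\frac23$ and $\gamma=\frac{13}{36}$ for $d=\frac12$, so $\gamma<s$. It follows that $\Psi_2\ge0$ as soon as $\Delta$ is at most both
$$\Gamma_1(\sigma^2)=\frac{d\,\underline\alpha}{1-d}\Big(1-\frac\gamma{\sigma^2}\Big)\qquad\text{and}\qquad\Gamma_2(\sigma^2)=\frac{\sigma^2-\gamma}{1+\gamma}\Big(\frac3{4u}-\bar\mu\Big).$$
The function $\Gamma_1$ is increasing. Also,
$$(1+\gamma)\Gamma_2=(u-2-\gamma/u)(\tfrac34-\bar\mu u)$$
is a product of two positive concave functions of $u$. It is therefore log-concave in $u$, and $\Gamma_2$ attains its minimum on $[s,5]$ at an endpoint. The three values that need checking are listed in Table 1, and each exceeds $\Delta$. This completes Case 5 and the proof. ∎

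Since $(1-p)^m\le e^{-mp}$, we obtain the weighted form of Theorem 1.

**Corollary 9.** *If the largest weight occurs at least $m$ times and $\ln(\frac43)/m\le p<1$, then $\Pr[X>E[X]]\ge\frac14$. If $\frac14\le p<1$, this holds for all positive weights.*

### Sharpness

If $(1-p)^m\ge\frac34$, then $mp<1$, and $\mathrm{Bin}(m,p)$ exceeds its expectation with probability exactly $1-(1-p)^m$. Theorem 8 thus determines the minimum for all such $m$ and $p$. The value $\frac14$ is attained by $\mathrm{Bin}(2,\frac12)$. We do not claim that $\frac14$ is the minimum for each fixed $p$.

Three natural relaxations of the hypotheses fail.

- The multiplicity $m$ cannot be replaced by $\sum_iw_i/w_1$. For one weight $1$ and $n$ further weights $n^{-2/3}$, this ratio tends to infinity, while $\Pr[X>E[X]]\to p$.
- The weights must be positive. The variable $B_1-B_2$ exceeds its expectation with probability $p(1-p)$, as noted in [13].
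- The added trials cannot have arbitrary success probabilities. The sum of a $\mathrm{Bin}(3,\frac16)$ variable and an independent Bernoulli variable with parameter $\frac12$ exceeds its expectation with probability $\frac{107}{432}<\frac14$.
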